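# The Sharp Conditioning of Exact Invariance under Finite Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning with exact invariances replace a group by a small subset $S$ and solve the linear system $D(g)f=f$, $g\in S$. We ask how badly conditioned this system can be, and we determine the optimal exponent for finite groups. In dimension $r$, the worst possible smallest nonzero singular value has order
$$\min\{r^{-2-o(1)},\ (rq)^{-1}\},$$
where $q$ bounds the orders of the roots of unity in the monomial constituents of the representation. More precisely, an irreducible representation induced from a primitive one of dimension $u\ge2$ has smallest singular value at least $1/(r\,u^{1+o(1)})$ for every generating set. Two generators can attain $O(1/(ru))$. The worst-case spectral gap $r^{-2}$ of permutation representations therefore becomes $r^{-4-o(1)}$ for primitive linear groups. The proof embeds the conjugation action in a bundle over a Schreier graph of nearly optimal size. It uses the classification of finite simple groups, but no unproved diameter bound.

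**Keywords:** group invariances, conditioning, spectral gap, finite linear groups

## 1 Introduction

Let a group $G$ act on an $r$-dimensional feature space by orthogonal matrices $D(g)$. Soleymani, Tahmasebi, Jaillet and Jegelka (2026) show that exactly invariant regression needs only a small set $S\subseteq G$ with the same fixed vectors as $G$. Their selection procedure keeps an element when it lowers the dimension of the current fixed space, and discards it otherwise. The estimator is then projected onto the solutions of the retained constraints.

This procedure controls the kernel of the constraint system, but not the rest of its spectrum. In practice the matrices $D(g)$ are rounded, and the constraints are met only up to a residual. The effect of both errors is governed by the smallest nonzero singular value $\sigma(S)$. This leads to our question: *among all sets that enforce a finite symmetry exactly, how weakly can a set enforce it?*

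For permutation matrices the answer is classical. The number $\sigma(S)^2$ is the spectral gap of a graph on $r$ vertices, so $\sigma(S)\ge c/r$, and paths are extremal (Fiedler, 1973). Attaching $q$-th roots of unity to the edges lowers this to $c/(rq)$. A general finite linear group, however, permutes no system of coordinate lines.

### 1.1 Our Contributions

**The optimal exponent.** We bound $\sigma(S)$ for all finite groups and all generating sets.

**Theorem 1.1** (Informal version of Theorem 4.2). *If $S$ generates a finite irreducible linear group of degree $r$ that is not monomial, then $\sigma(S)\ge r^{-2-o(1)}$.*

The bound does not depend on the order of the group or the size of $S$. It also holds when the group contains scalars of arbitrarily large order.

**Matching examples.** The graph bound $c/r$ fails for linear groups, and the exponent 2 is attained.

**Theorem 1.2** (Informal version of Theorem 4.3). *There are finite primitive groups of arbitrarily large degree $r$ with a generating pair $S$ such that $\sigma(S)\le 2\pi^2/r^2$.*

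The formal statements also determine the interpolation between the monomial and primitive cases.

**Tools and ideas.** An almost invariant vector $v$ gives an almost invariant operator $vv^*$, on which scalars act trivially. We place such operators in a bundle over a Schreier graph. To reach the exponent 2, the size of this graph can exceed the dimension of the operator space only by a subpolynomial factor. For classical groups we obtain this from a uniform degree estimate proved by Fourier analysis (Lemma B.3). For alternating groups we use virtual degrees. The remaining factors go into the fibers, where a finitary form of Gromov's theorem controls them.

## 2 Related Work

Finzi, Welling and Wilson (2021) compute equivariant layers by numerically solving the constraints given by generators. Soleymani et al. (2025) use generators for exactly invariant regression, and Soleymani et al. (2026) replace them by an adaptively selected set. Independent random elements expand by the theorem of Alon and Roichman (1994). Our bounds concern arbitrary sets.

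Beyond permutation representations, sharp results exist for particular generating sets, such as Coxeter generators (Bacher and de la Harpe, 1994; Kassabov, 2011). The bundles we use are those of the graph connection Laplacian (Bandeira, Singer and Spielman, 2013), and Lemma B.1 is the usual spanning-tree argument in that setting.

The standard general bound is $\sigma(S)\ge1/\operatorname{diam}(G,S)$. Eberhard, Maini, Sabatini and Tracey (2026) bound diameters in terms of abelian sections and simple composition factors. For alternating and classical factors, the bounds of Helfgott and Seress (2014) and of Halasi, Maróti, Pyber and Qiao (2019) are superpolynomial in the smallest representation degree. Babai's conjecture would make them polynomial, but it does not specify an exponent.

Reduction to primitive groups and their tensor factors is classical Clifford theory. Green (2020) applies it to another metric problem on finite linear groups. Our character estimates build on Larsen and Shalev (2008) and on the level theory of Guralnick, Larsen and Tiep (2020, 2024). For linear groups, Lemma B.3 is contained in that theory, and it is close in spirit to the rank theory of Gurevich and Howe (2017). The symplectic and orthogonal bounds that we quote lose a factor of three in the exponent. Lemma B.3 removes this loss for the characters we need.

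## 3 Problem Statement

**The constraint system.** All modules are finite-dimensional and unitary. For a subset $S$ of a finite group and a module $X$, let $X^S$ be the common fixed space of $S$, and put
$$\mathcal E_S(v)=\sum_{s\in S}\|sv-v\|^2,\qquad 
\sigma(S,X)=\min\{\mathcal E_S(v)^{1/2}:\ \|v\|=1,\ v\perp X^S\}.$$
The minimum is $+\infty$ if $X=X^S$. Thus $1/\sigma(S,X)$ is the best constant in
$$\operatorname{dist}(v,X^S)\le \sigma(S,X)^{-1}\,\mathcal E_S(v)^{1/2}.$$

For the feature representation $D$ we write $\sigma(S)$. It is the smallest nonzero singular value of the matrix $A_S$ that stacks the blocks $D(s)-I$. Complexification does not change it, and for a direct sum it is the minimum over the summands. We may therefore study irreducible complex modules of $\langle S\rangle$.

**Primitive and monomial modules.** An irreducible module is *primitive* if it is not a direct sum of two or more nonzero subspaces permuted by the group. Every irreducible $G$-module has the form $\operatorname{Ind}_K^GU$ with $U$ a primitive $K$-module. We write
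$$t=[G:K],\qquad u=\dim U.$$
The module is *monomial* if one can take $u=1$.

The *phase order* of a representation is the least $q\ge1$ such that each monomial irreducible constituent is induced from a linear character of order at most $q$. It is at most the largest multiplicative order of an eigenvalue of a group element.

**The worst case.** Let $\Sigma(r,q)$ be the infimum of $\sigma(S)$ over all $S\subseteq O(r)$ that generate a finite group of phase order at most $q$. Our goal is to determine $\Sigma(r,q)$.

## 4 Main Results

### 4.1 Lower Bounds for Every Generating Set

The main estimate concerns $\operatorname{End}(U)$, with the conjugation action and the Frobenius norm.

**Proposition 4.1.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $G$ be finite, let $K\le G$ have index $t$, and let $U$ be a primitive $K$-module of dimension $u$. Then every subset $S\subseteq G$, generating or not, satisfies*
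$$\sigma\big(S,\operatorname{Ind}_K^G\operatorname{End}(U)\big)\ \ge\ \frac{c_\eta}{t\,u^{2+\eta}}.$$

For $t=1$ this bounds the conditioning of the commutation relations that define an equivariant linear layer. For invariant vectors it gives the following.

**Theorem 4.2.** *Let $S$ generate a finite group $G$, and let $V=\operatorname{Ind}_K^GU$ with $U$ primitive.*

1. *If $u\ge2$, then $\sigma(S,V)\ge c_\eta/(t\,u^{2+\eta})$ for every $\eta>0$, where $c_\eta>0$ depends only on $\eta$.*
2. *If $U$ is a linear character of order $q$, then $\sigma(S,V)\ge1/(2tq)$.*

**Proof sketch for Proposition 4.1.** Suppose a group permutes $N$ orthogonal summands, and each stabilizer acts on its summand through a group of diameter at most $\Delta$. Then $1/\sigma\le N(1+3\Delta)$.

A primitive module is a tensor product of factors $U_i$, each attached to a simple or an elementary abelian group. We show that every factor falls into one of two cases. In the first, all constituents of $\operatorname{End}(U_i)$ occur in a permutation module of degree $(\dim U_i)^{2+o(1)}$, and we charge the factor to $N$. In the second, its normalizer has polynomial size and element orders at most $(\dim U_i)^{2+o(1)}$, and we charge it to $\Delta$. The charges multiply to $u^{2+o(1)}$.

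### 4.2 Matching Upper Bounds

**Theorem 4.3.**

1. *For every $t\ge1$ and every even $u\ge4$, there is an irreducible instance of Theorem 4.2(1) with $|S|=2$ and $\sigma(S,V)\le2\pi^2/(t(u+1)^2)$.*
2. *For every $t\ge3$ and $q\ge2$, there is an irreducible instance of Theorem 4.2(2) with $\sigma(S,V)\le9/(tq)$.*

The second example is the familiar cycle with a small twist. In the first, the generators are a transposition and a scalar multiple of a long cycle. One Fourier mode is fixed by the twisted cycle. Adding a neighboring mode with weight $O(1/u)$ makes it fixed by the transposition, and the twisted cycle moves this correction by a further factor of only $O(1/u)$.

**Corollary 4.4.** *There is an absolute constant $C$ such that, for all $r\ge8$, $q\ge1$ and $\eta>0$,*
$$\min\Big\{\frac{c_\eta}{r^{2+\eta}},\frac1{2rq}\Big\}\ \le\ \Sigma(r,q)\ \le\ C\min\Big\{\frac1{r^2},\frac1{rq}\Big\}.$$
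*The lower bound holds for every $r$. Moreover, if $S\subseteq O(r)$ generates a finite group and $\sigma(S)<c_\eta r^{-2-\eta}$, then some word of length less than $2r$ in $S\cup S^{-1}$ has an eigenvalue $\lambda$ with $0<|\lambda-1|\le3r\sigma(S)$.*

So any conditioning worse than $r^{-2-o(1)}$ is witnessed by a short word that rotates a plane through a small angle.

**Remark 4.5.** Viewed over $\mathbb R$, the first example with $t=1$ is an isometric action on a sphere, with linear functions as features. Both generators lower the dimension of the fixed space when the cycle is drawn first. The selection procedure of Soleymani et al. (2026) can therefore return this pair.

### 4.3 Learning with Inexact Matrices

Let $\sigma_0$ be the lower bound in Corollary 4.4, where $q$ is the phase order of the finite group $\langle S\rangle$. Let $P$ be the orthogonal projector onto $\ker A_S$. Spectral averaging applies $P$ to the empirical coefficient vector.

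**Corollary 4.6.** *Suppose $\|\widetilde A-A_S\|_{\rm op}\le\xi<\sigma_0/2$. Let $\widetilde P$ project onto the span of the right singular vectors of $\widetilde A$ with singular value below $\sigma_0/2$. Then $\operatorname{rank}\widetilde P=\operatorname{rank}P$ and $\|\widetilde P-P\|_{\rm op}\le2\xi/\sigma_0$.*

Hence $O(\log(rq|S|/\varepsilon))$ bits of each matrix entry determine the dimension of the invariant space exactly, and its projector to within $\varepsilon$.

**Scope of the results.** The constant $c_\eta$ is not explicit, and we do not know whether $\eta=0$ is admissible. Finiteness is necessary, since two arbitrarily small rotations can generate a dense subgroup of $SO(3)$. When uniform sampling is available, appending $O(\log r)$ random elements improves the conditioning. Our bounds apply when the set is prescribed, pruned or inferred from data.

## 5 Conclusion

The conditioning of finite symmetry constraints is limited by two mechanisms. Monomial constituents can carry a small twist, which costs a factor $rq$. Every other constituent costs at most $r^{2+o(1)}$, and a scalar twist of the symmetric group shows that this exponent is optimal. It remains open to remove the $o(1)$, and to find the optimal exponent when the sum defining $\mathcal E_S$ is replaced by a maximum.

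## Appendix A. Preliminaries on Finite Groups

We use the classification of finite simple groups, their standard orders, outer automorphism groups and Schur multipliers, and the five results below.

**Diameters.** Let $\operatorname{diam}\Lambda$ be the largest diameter of a connected undirected Cayley graph of $\Lambda$. It does not increase on passing to a quotient. For $N\trianglelefteq\Lambda$, Schreier's lemma gives
$$1+2\operatorname{diam}\Lambda\le(1+2\operatorname{diam}N)(1+2\operatorname{diam}\Lambda/N).\tag{1}$$

**(F1)** Every permutation group of degree $k$ has diameter at most $\exp((1+o(1))\sqrt{k\ln k})$ (Babai and Seress, 1992).

**(F2)** For each $d$ there is $C_d$ with the following property. Let $Y\ni1$ be a finite symmetric generating set of $\Lambda$, with $|Y^n|\le n^d|Y|$ for some $n\ge C_d$. Then $\Lambda$ has normal subgroups $H\le\Lambda_1$ such that $H\subseteq Y^n$, $[\Lambda:\Lambda_1]\le C_d$, and $\Lambda_1/H$ is nilpotent of class at most $C_d$. This is Corollary 11.5 of Breuillard, Green and Tao (2012), as stated in Theorem 1.6 of Tessera and Tointon (2024).

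**Symmetric groups.** For a partition $\lambda$ of $m$, let $d_\lambda$ be the degree of the character $\chi^\lambda$. For each diagonal box $(i,i)$ put $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$. The virtual degree is
$$\tilde d_\lambda=(m-1)!\Big/\prod_ia_i!\,b_i!.$$

**(F3)** As $m\to\infty$, $\tilde d_\lambda\le d_\lambda^{1+o(1)}$ uniformly in $\lambda$ (Larsen and Shalev, 2008, Theorem 2.2; sharpened by Teyssier and Thévenin, 2024). For fixed $s>0$, $\sum_\lambda d_\lambda^{-s}\to2$ (Liebeck and Shalev, 2004).

**Groups of Lie type.** Write $\ell$ for the rank of the ambient algebraic group and $z$ for the field parameter. For Suzuki and Ree groups, $z$ is the square root of the field size.

**(F4)** Every nontrivial irreducible complex projective representation of a simple group of Lie type has degree at least $cz^\ell$, with $c>0$ absolute (Landazuri and Seitz, 1974).

Now let $L$ be $\mathrm{SL}_n(z)$, $\mathrm{SU}_n(z)$, $\mathrm{Sp}_n(z)$ or $\Omega_n^\epsilon(z)$, where $n$ exceeds a suitable absolute constant. In the orthogonal case, $n$ is even when $z$ is even. Let $\mathcal V=F^n$ be the natural module, where $|F|=z^2$ in the unitary case and $|F|=z$ otherwise. Let $\tau$ be the permutation character of $L$ on $\mathcal V$.

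**(F5)** Let $1\le k\le n/20$, and let $\chi\in\operatorname{Irr}(L)$ have degree less than $z^{nk/4}$. Then $\chi$ occurs in a product of at most $3k$ characters $\theta$, each satisfying $\theta\bar\theta\in\{\tau,\tau^2\}$. If $L$ is orthogonal, each $\theta$ can be taken to be $\tau$.

This is a weak form of the level bounds of Guralnick, Larsen and Tiep. In the arXiv numbering, it follows from Theorem 1.2(i)–(ii) of their 2020 paper for $\mathrm{SL}$ and $\mathrm{SU}$. For the other groups it follows from Proposition 3.1, Definition 3.2, Lemma 3.3 and Theorems 3.5–3.7 of their 2024 paper.

## Appendix B. Proofs

### B.1 Bundles and Diameters

**Lemma B.1.** *Let a finite group $G=\langle S\rangle$ permute the summands of an orthogonal decomposition $X=\bigoplus_{x\in\Omega}X_x$. Suppose each stabilizer $G_x$ acts on $X_x$ through a group of diameter at most $\Delta$. Then*
$$\operatorname{dist}(v,X^G)\le|\Omega|\,(1+3\Delta)\,\mathcal E_S(v)^{1/2}\qquad\text{for all }v\in X.$$

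*Proof.* The squared distance and the energy are both additive over orbits. We may therefore assume that $G$ is transitive on $N=|\Omega|$ points. Put
$$\varepsilon^2=\mathcal E_S(v)=\sum_{x,s}\|sv_x-v_{sx}\|^2.$$
Choose a root $o$ and a spanning tree of the Schreier graph. Let $h_x$ be the word along the tree path from $o$ to $x$. The path repeats no edge, so Cauchy–Schwarz gives $\|h_xv_o-v_x\|\le\sqrt N\varepsilon$.

The elements $k=h_{sx}^{-1}sh_x$ generate $G_o$, have length less than $2N$, and satisfy
$$\|kv_o-v_o\|\le\|h_xv_o-v_x\|+\|sv_x-v_{sx}\|+\|v_{sx}-h_{sx}v_o\|\le3\sqrt N\varepsilon.\tag{2}$$
Hence the average $w_o$ of $v_o$ over $G_o$ lies within $3\Delta\sqrt N\varepsilon$ of $v_o$. The vector $w=(h_xw_o)_x$ is $G$-invariant. Each of its $N$ components lies within $(1+3\Delta)\sqrt N\varepsilon$ of the corresponding component of $v$. ∎

**Lemma B.2.** *If all elements of a finite group $\Lambda$ have order at most $e$, then for every $d\ge1$,*
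$$\operatorname{diam}\Lambda=O_d\big(|\Lambda|^{1/d}+e\log|\Lambda|\big).$$

*Proof.* Given a symmetric generating set containing 1, apply (F2) with $n=\lceil\max\{C_d,|\Lambda|^{1/d}\}\rceil$. The diameter is at most $n+\operatorname{diam}\Lambda/H$. By (1), it remains to bound the diameter of the nilpotent group $\Lambda_1/H$.

A finite nilpotent group has an element whose order equals its exponent, so this exponent is at most $e$. Fix any generating set of $\Lambda_1/H$. Each of the at most $C_d$ lower central factors is abelian and is generated by iterated commutators of length $O_d(1)$. At most $\log_2|\Lambda|$ of these are needed, each raised to a power below $e$. Summing over the factors proves the claim. ∎

### B.2 A Degree Estimate for Classical Groups

**Lemma B.3.** *Let $L$ and $\mathcal V$ be as in Appendix A, and let $1\le j\le n/10$. If $\psi\in\operatorname{Irr}(L)$ occurs in $\mathbb C[\mathcal V^j]$ but in no $\mathbb C[\mathcal V^i]$ with $i<j$, then*
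$$\psi(1)\ge|\mathcal V|^j\,z^{-O(j^2)},$$
*with an absolute implied constant.*

*Proof.* Let $\beta$ be the invariant bilinear or Hermitian form, taken linear in its first argument. It is nondegenerate, except that we put $\beta=0$ for $\mathrm{SL}$. For an equivariant operator $T$ on $\mathbb C[\mathcal V^j]$, let $\|T\|_\psi$ be its norm on the $\psi$-isotypic component. By minimality of $j$:

$(\ast)$ If the image of $T$ or of $T^*$ embeds equivariantly in $\mathbb C[\mathcal V^i]$ for some $i<j$, then $\|T\|_\psi=0$.

**Step 1: Orbits on pairs.** A pair $(x,y)\in\mathcal V^j\times\mathcal V^j$ defines a linear map $F^{2j}\to\mathcal V$. Let $R$ be its kernel. Let $\gamma$ be the pullback of $\beta$, together with the pullback of the quadratic form in the orthogonal case.

The data $(R,\gamma)$ determine the $L$-orbit of the pair. This is clear for $\mathrm{SL}$. In the other cases Witt's lemma gives it for the full isometry group. The orthogonal complement of the span contains a nondegenerate subspace of dimension at least $n-4j$. The isometries of that subspace fix the pair and represent every coset of $L$, so the $L$-orbit is the same.

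There are thus $z^{O(j^2)}$ orbits. An orbit $O=O(R,\gamma)$ has size
$$|O|\ge|\mathcal V|^{2j-\dim R}z^{-O(j^2)}.\tag{3}$$
To see this, choose the $2j-\dim R$ basis vectors of the span one at a time. Each must avoid the previous span and satisfy at most $2j$ linear equations. It must also satisfy at most one quadratic or Hermitian equation, whose restriction has rank at least $n-4j$. This leaves at least $|\mathcal V|z^{-O(j)}$ choices.

**Step 2: A norm bound.** Let $T_{R,\gamma}$ be the 0–1 matrix of the pairs with form data $\gamma$ whose kernel *contains* $R$. We claim that
$$\|T_{R,\gamma}\|_\psi\le|\mathcal V|^{(j-\dim R)/2}.\tag{4}$$
If $R$ contains a nonzero relation among the entries of $x$ alone, then all nonzero rows lie in a copy of $\mathcal V^{j-1}$, and $(\ast)$ applies. The same holds for $y$.

Otherwise $R$ is the graph of an isomorphism between two subspaces of $F^j$ of dimension $i=\dim R$. Put $h=j-i$. Invertible linear substitutions in $x$ and in $y$ are equivariant unitaries. After such substitutions, the relations say that
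$$x=(w,x'),\qquad y=(w,y'),\qquad w\in\mathcal V^i,\quad x',y'\in\mathcal V^h.$$
The data $\gamma$ impose conditions on $x$ alone, conditions on $y$ alone, and cross conditions $\beta(x'_a,y'_b)=\gamma_{ab}$. The first two kinds multiply the operator by equivariant diagonal projections, which cannot increase $\|\cdot\|_\psi$.

Fix a nontrivial additive character $\chi$ of $F$. The indicator of the cross conditions is the average, over $M\in F^{h\times h}$, of unimodular multiples of the kernels
$$\Phi_M(x',y')=\chi\Big(\sum_b\beta\big(\textstyle\sum_aM_{ab}x'_a,\ y'_b\big)\Big).$$
If $h=0$, or if $M$ is invertible and $\beta\ne0$, then $\Phi_M$ is a character table of the additive group $\mathcal V^h$. Its norm is $|\mathcal V|^{h/2}$. In the remaining cases, $\Phi_M$ depends on $x'$ through fewer than $h$ linear combinations of its entries, so $\|I\otimes\Phi_M\|_\psi=0$ by $(\ast)$. This proves (4).

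Let $T_O$ be the 0–1 matrix of the orbit $O(R,\gamma)$. Möbius inversion gives $T_O=\sum_{R'\supseteq R}\mu(R,R')\,T_{R',\gamma}$. There are $z^{O(j^2)}$ terms, and $|\mu(R,R')|=|F|^{\binom{\dim R'/R}{2}}$. Hence
$$\|T_O\|_\psi\le z^{O(j^2)}|\mathcal V|^{(j-\dim R)/2}.\tag{5}$$

**Step 3: Parseval's identity.** Let $\Pi$ be the orthogonal projector onto one copy of $\psi$. The matrices $T_O/\sqrt{|O|}$ form an orthonormal basis of the commutant of $L$. By (3) and (5),
$$\psi(1)=\|\Pi\|_F^2=\sum_O\frac{|\operatorname{tr}(T_O\Pi)|^2}{|O|}\le\psi(1)^2\sum_O\frac{\|T_O\|_\psi^2}{|O|}\le\psi(1)^2\,z^{O(j^2)}|\mathcal V|^{-j}.\qquad∎$$

### B.3 Tensor Factors

A *block* is a pair $(U,N)$ in which $u=\dim U\ge2$ and $N\le PU(U)$ is a finite irreducible group that is nonabelian simple or elementary abelian. Let $\Gamma$ be the normalizer of $N$ in $PU(U)$. By Schur's lemma, the centralizer of $N$ embeds in $\operatorname{Hom}(N,\mathbb C^\times)$. Thus $|\Gamma|\le|N||\operatorname{Aut}N|$, and $\Gamma\le\operatorname{Aut}N$ in the simple case.

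We say that a finite set $\Omega$ with a group action *covers* a module if every irreducible constituent of the module occurs in $\mathbb C[\Omega]$.

**Lemma B.4.** *For every $\eta\in(0,1)$ there is an integer $B$ such that every block satisfies one of the following.*

*(a) A $\Gamma$-set of size at most $u^{2+\eta}$ covers $\operatorname{End}(U)$.*

*(b) $|\Gamma|\le u^B$, and every element of $\Gamma$ has order at most $\max\{B,u^{2+\eta}\}$.*

*Proof.* **Step 1: Elementary abelian groups.** Let $N$ be an elementary abelian $p$-group. By irreducibility, a lift of a nonidentity element fails to commute with some other lift. Their commutator is a scalar, so the first lift has trace zero. Lifts of distinct elements are therefore orthogonal. They span $\operatorname{End}(U)$, so $|N|=u^2$.

Each subgroup of order $p$ determines at most $p$ spectral projectors on $U$. All these projectors together span $\operatorname{End}(U)$ and are permuted by $\Gamma$. Their number is at most $p(u^2-1)/(p-1)\le2u^2$. This gives (a) when $u^\eta\ge2$. For smaller $u$, the order of $\Gamma$ is bounded and (b) holds.

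From now on $N=T$ is simple. By Jordan's theorem, bounded $u$ again gives bounded $|\Gamma|$. We may therefore assume that $u$ is large in terms of $\eta$, which excludes any fixed finite list of groups $T$. If a $T$-set $\Omega_0$ covers $\operatorname{End}(U)$, then so does the $\Gamma$-set $\Gamma\times_T\Omega_0$, by Frobenius reciprocity. Its size is at most $|\operatorname{Out}T||\Omega_0|$.

**Step 2: Alternating groups.** Let $T=\mathrm{Alt}(m)$. Each constituent of $\operatorname{End}(U)$ lies under some $\chi^\lambda$ with $d_\lambda\le2u^2$. Conjugate partitions have the same restriction to $T$, so we may assume $\lambda_1\ge\lambda_1'$.

Build the diagram of $\lambda$ by adding a row of $a_1+1$ boxes, a column of $b_1$ boxes, a row of $a_2+1$ boxes, and so on. By Pieri's rules, $\chi^\lambda$ occurs in the module induced from a $\pm1$-valued linear character of $\prod_i(\mathrm{Sym}(a_i+1)\times\mathrm{Sym}(b_i))$. It therefore occurs in the action on the cosets of the kernel of that character. This action has degree at most
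$$\frac{2\,m!}{\prod_i(a_i+1)!\,b_i!}\le\frac{2m}{\lambda_1}\,\tilde d_\lambda .$$

If $\lambda_1\ge m/2$, the prefactor is at most 4. Otherwise, after padding with parts equal to 1, $\tilde d_\lambda$ is a multinomial coefficient whose parts are all at most $(m-1)/2$. Some subcollection of the parts has sum between $(m-1)/4$ and $3(m-1)/4$. Hence $\tilde d_\lambda\ge2^{(m-1)/4}$, and the prefactor is $O(\log\tilde d_\lambda)$.

By (F3), the degree is at most $u^{2+o(1)}$ in both cases, and only $u^{o(1)}$ partitions satisfy $d_\lambda\le2u^2$. The disjoint union of these actions gives (a).

**Step 3: Element orders in Lie type.** Let $T$ be of Lie type in characteristic $p$. Outside a finite list, $z\ge p$. By (F4), $\ell\log z=O(\log u)$, and so $|\operatorname{Out}T|=O(\log u)$.

A semisimple element lies in a maximal torus, so its order is at most $(z+1)^\ell$. A unipotent element has order $O(p\ell^2)$, as its action on the adjoint module shows. Since $z(z+1)^\ell\le2z^{2\ell}=O(u^2)$, every element of $\Gamma$ has order $O(u^2\log^3u)$. This is at most $u^{2+\eta}$ for large $u$.

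It therefore suffices to prove (a) when $|\Gamma|>u^{B_0}$, for a sufficiently large $B_0=B_0(\eta)$. We then take $B\ge B_0$.

**Step 4: Classical groups of large rank.** We have $u^{B_0}<|\operatorname{Aut}T|\le z^{O(\ell^2)}$. With (F4), this forces $\ell\ge cB_0$ for an absolute $c>0$. Thus $T=L/Z(L)$ for a classical group $L$ as in Appendix A, and $\log_zu=O(n^2/B_0)$. Put
$$k=\lfloor8(\log_zu)/n\rfloor+1=O(n/B_0).$$
Then $u^2<z^{nk/4}$, and $6k\le n/10$ when $B_0$ is large.

Every constituent $\psi$ of $\operatorname{End}(U)$ occurs in $\tau^j$ for some $j\le6k$. If $L$ is orthogonal, apply (F5) to $\psi$. Otherwise $L$ is the Schur cover of $T$, so $U$ is an $L$-module. Apply (F5) to $U$ and multiply by the complex conjugate.

For nontrivial $\psi$, take $j$ minimal. Lemma B.3 gives
$$u^2\ge\psi(1)\ge\big(|\mathcal V|^j\big)^{1-O(j/n)}\ge\big(|\mathcal V|^j\big)^{1-O(1/B_0)}.$$
For large $B_0$ this yields $|\mathcal V|^j\le u^{2+\eta/2}$. Let $J$ be the largest of these minimal values of $j$. Every $\psi$ is trivial on $Z(L)$, so the $T$-set of $Z(L)$-orbits on $\mathcal V^J$ covers $\operatorname{End}(U)$. Since $|\operatorname{Out}T|\le u^{\eta/2}$, we obtain (a). ∎

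The next lemma is standard Clifford theory.

**Lemma B.5.** *Let $H\le PU(U)$ be finite and primitive. There are blocks $(U_i,N_i)$, with normalizers $\Gamma_i$, and integers $k_i\ge1$ such that*
$$U\cong\bigotimes_iU_i^{\otimes k_i},\qquad H\le\prod_i\Gamma_i\wr\mathrm{Sym}(k_i).$$

*Proof.* We use induction on $\dim U$, with the empty product in dimension 1. Let $N$ be a minimal normal subgroup of $H$. By primitivity, its preimage has a single isotypic component. Thus $U=U'\otimes M$, where $N$ acts irreducibly on $U'$ and trivially on $M$, and $\dim U'\ge2$. Each element of $H$ factors as $h'\otimes h''$. The image of $H$ in $PU(M)$ is finite and primitive, so induction applies to it.

If $N$ is abelian, then $(U',N)$ is a block. Otherwise $N=T_1\times\dots\times T_b$ with each $T_a$ nonabelian simple. Lifts of different factors commute, because their scalar commutators define a bimultiplicative map on perfect groups. Hence $U'=\bigotimes_aU'_a$, where each $(U'_a,T_a)$ is a block. Conjugation by $h'$ permutes the groups $T_a$, and hence the algebras $\operatorname{End}(U'_a)$. So $h'$ is a tensor product of isomorphisms between blocks. Collecting isomorphic blocks completes the proof. ∎

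### B.4 Proof of Proposition 4.1

Fix $\eta\in(0,1)$. Implied constants below depend only on $\eta$.

**Step 1: An embedding.** Apply Lemma B.5 to the image of $K$ in $PU(U)$. Let $I_a$ index the blocks that satisfy Lemma B.4(a), and let $I_b$ index the others. Write $u=u_au_b$ for the corresponding factorization of the dimension.

For each $i\in I_a$, choose a $\Gamma_i$-equivariant isometry $\operatorname{End}(U_i)\to\mathbb C[\Omega_i]\otimes\mathbb C^{\mu_i}$, where $\Omega_i$ is the covering set and $\Gamma_i$ acts trivially on $\mathbb C^{\mu_i}$. Taking tensor products gives a $K$-equivariant isometry $\operatorname{End}(U)\to\mathbb C[\Omega]\otimes W$, where
$$\Omega=\prod_{i\in I_a}\Omega_i^{k_i},\qquad W=\bigotimes_{i\in I_a}(\mathbb C^{\mu_i})^{\otimes k_i}\otimes\bigotimes_{i\in I_b}\operatorname{End}(U_i)^{\otimes k_i}.$$
We have $|\Omega|\le u_a^{2+\eta}$. The action of $K$ on $W$ factors through
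$$\Lambda^*=\prod_{i\in I_a}\mathrm{Sym}(k_i)\times\prod_{i\in I_b}\Gamma_i\wr\mathrm{Sym}(k_i).$$

**Step 2: Diameters in the fibers.** Let $\Lambda$ be any subgroup of $\Lambda^*$, and put $\Lambda_0=\Lambda\cap\prod_{i\in I_b}\Gamma_i^{k_i}$. The quotient $\Lambda/\Lambda_0$ is a permutation group of degree $\sum_ik_i\le\log_2u$. By (F1), its diameter is $O(u^\eta)$.

By Lemma B.4(b), $|\Lambda_0|\le u^B$, and its elements have order at most $B!\,u_b^{2+\eta}$. Lemma B.2 with $d=\lceil B/\eta\rceil$ gives $\operatorname{diam}\Lambda_0=O(u^\eta u_b^{2+\eta})$. By (1),
$$\operatorname{diam}\Lambda=O(u^{2\eta}u_b^{2+\eta}).$$

**Step 3: Induction to $G$.** The module $X=\operatorname{Ind}_K^G\operatorname{End}(U)$ embeds isometrically in $\operatorname{Ind}_K^G(\mathbb C[\Omega]\otimes W)$. The latter is an orthogonal sum of $t|\Omega|$ copies of $W$, permuted by $\langle S\rangle$. Each stabilizer acts on its summand through a quotient of a subgroup of $\Lambda^*$.

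The nearest invariant vector to $v\in X$ is its average over $\langle S\rangle$, which lies in $X$. Lemma B.1 therefore gives
$$\sigma(S,X)^{-1}=O\big(t\,u_a^{2+\eta}\cdot u^{2\eta}u_b^{2+\eta}\big)=O(t\,u^{2+3\eta}).$$
Replacing $\eta$ by $\eta/3$ proves the proposition. ∎

### B.5 Proof of Theorem 4.2

Write $V=\bigoplus_{i=1}^tV_i$ for the induced decomposition.

**The case $u\ge2$.** We have $V^G=0$, since $U^K=0$. Define
$$\Psi:V\to X=\bigoplus_i\operatorname{End}(V_i),\qquad\Psi(v)_i=v_iv_i^*/\|v_i\|,$$
with $\Psi(v)_i=0$ when $v_i=0$. This map is equivariant. It is also $\sqrt2$-Lipschitz. Indeed, for nonzero vectors $x,y$, put $a=\|x\|$, $b=\|y\|$ and $c=|\langle x,y\rangle|/(ab)$. Then
$$\Big\|\frac{xx^*}a-\frac{yy^*}b\Big\|_F^2=(a-b)^2+2ab(1-c^2)\le2\big[(a-b)^2+2ab(1-c)\big]\le2\|x-y\|^2.$$
Hence $\mathcal E_S(\Psi(v))\le2\mathcal E_S(v)$.

By Schur's lemma, every element of $X^G$ is scalar on each $V_i$. A positive rank-one matrix of norm $a$ has squared distance $(1-1/u)a^2$ from the scalars. Thus
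$$\tfrac12\|v\|^2\le\operatorname{dist}(\Psi(v),X^G)^2\le2\,\sigma(S,X)^{-2}\,\mathcal E_S(v).$$
So $\sigma(S,V)\ge\sigma(S,X)/2$, and Proposition 4.1 applies.

**The case $u=1$.** Each stabilizer acts through a cyclic group of order $q$. Apply Lemma B.1 with $\Delta=\lfloor q/2\rfloor$, and note that $1+3\lfloor q/2\rfloor\le2q$. ∎

### B.6 Proof of Theorem 4.3

**Step 1: The group in part (1).** Put $m=u+1$, $\omega=e^{2\pi i/m}$ and $a=(m+1)/2$. Let $U$ be the space of functions on $\mathbb Z/m$ with sum zero. Let $\kappa$ exchange the values at $0$ and $a$, and let
$$(\rho f)(x)=\omega^{-2}f(x+1).$$
On $V=U^t$, define $S=\{s_1,s_2\}$ by
$$s_1(v_0,\dots,v_{t-1})=(v_1,\dots,v_{t-1},\rho v_0),\qquad s_2(v_0,\dots,v_{t-1})=(\kappa v_0,v_1,\dots,v_{t-1}).$$
The group $G=\langle S\rangle$ lies in $(\langle\omega\rangle\times\mathrm{Sym}(m))\wr C_t$, so it is finite.

Conjugating $s_2$ by powers of $s_1^t$ gives every transposition $(x,x+a)$ on the first summand. These generate $\mathrm{Sym}(m)$, because $\gcd(a,m)=1$. Hence $G$ contains $\mathrm{Sym}(m)^t$. The summands are inequivalent irreducible modules for this subgroup, and $G$ permutes them transitively. So $V$ is irreducible and is induced from $U$.

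The group $\mathrm{Alt}(m)$ is irreducible on $U$ and has no nontrivial action on fewer than $m$ points. Since $\dim U=m-1$, the module $U$ is primitive.

**Step 2: A test vector.** Let $\varphi_k(x)=\omega^{kx}$. Then $\rho\varphi_2=\varphi_2$ and $\rho\varphi_1=\omega^{-1}\varphi_1$. Put $\xi=e^{\pi i/m}-1$ and
$$v_j=\varphi_2+\xi\,e^{-2\pi ij/(mt)}\varphi_1\qquad(0\le j\le t),$$
and let $v=(v_0,\dots,v_{t-1})$.

Since $\omega^a=-e^{\pi i/m}$, we have $v_0(0)=v_0(a)=e^{\pi i/m}$. Therefore $s_2v=v$. Also $v_t=\rho v_0$, and the orthogonality of $\varphi_1$ and $\varphi_2$ gives
$$\|v_{j+1}-v_j\|\le\frac\pi m\cdot\frac{2\pi}{mt}\,\|\varphi_1\|\le\frac{2\pi^2}{tm^2}\,\|v_j\|.$$
Hence $\|s_1v-v\|\le2\pi^2\|v\|/(tm^2)$, which proves (1).

**Step 3: Part (2).** Let $\zeta=e^{2\pi i/q}$. On $\mathbb C^t$, take the $t-1$ adjacent transpositions and the reflection $(v_0,v_{t-1})\mapsto(\zeta^{-1}v_{t-1},\zeta v_0)$. They generate the reflection group $G(q,q,t)$. For $t\ge3$ and $q\ge2$, its natural module is irreducible and is induced from a character of order $q$.

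Let $v_j=e^{2\pi ij/(tq)}$. Each of the $t$ generators contributes $2|e^{2\pi i/(tq)}-1|^2$ to $\mathcal E_S(v)$, and $\|v\|^2=t$. Thus $\sigma(S,V)\le2\sqrt2\,\pi/(tq)<9/(tq)$. ∎

### B.7 Proofs of the Corollaries

**Corollary 4.4.** For the lower bound, apply Theorem 4.2 to each nontrivial irreducible constituent and use $tu\le r$.

For the upper bound, regard the examples of Theorem 4.3 as real representations and add trivial summands. In part (1), take $t=1$ and $u=2\lfloor r/4\rfloor$; this example has phase order 1. If $q\ge2$, also take $t=\lfloor r/2\rfloor$ in part (2).

Now suppose $\sigma(S)<c_\eta r^{-2-\eta}$. By Theorem 4.2(1), the minimum is attained at a unit vector $v$ in a nontrivial monomial constituent, say of dimension $t$. In the proof of Lemma B.1, choose the root so that $\|v_o\|\ge t^{-1/2}$. The character $\theta$ of its stabilizer is nontrivial, so some Schreier generator $k$ has $\theta(k)\ne1$. This value is an eigenvalue of $k$, and (2) gives $|\theta(k)-1|\le3t\sigma(S)$. ∎

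**Corollary 4.6.** By Weyl's inequality, each singular value moves by at most $\xi$. The threshold $\sigma_0/2$ therefore selects exactly $\dim\ker A_S$ of them. For a unit vector $v\in\ker A_S$,
$$\tfrac{\sigma_0}2\,\|(I-\widetilde P)v\|\le\|\widetilde Av\|\le\xi.$$
Orthogonal projectors of equal rank satisfy $\|\widetilde P-P\|_{\rm op}=\|(I-\widetilde P)P\|_{\rm op}$, and the claim follows. ∎
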